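# Ignition in Trace Pursuit: Exact Sample Sizes for Second-Order Model-Free Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with exact constants, the sample size needed by forward trace pursuit based on sliced average variance estimation or directional regression. The $p$ predictors are independent normal, the link is unknown, and the active predictors form groups of size $s=p^{\vartheta+o(1)}$. If the groups interact, there is an all-or-nothing transition at a multiple of $s^2\log p$: as soon as the first selected predictor is active, all the others follow. For symmetric links, no forward rule using the same slices has a smaller threshold. If the groups split into clusters that do not interact, the first cluster masks the rest, and the threshold rises to a multiple of $s^{5/2}\sqrt{\log p}$. A restarted algorithm removes this loss.

## 1. Introduction

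A regression with thousands of predictors often depends on few of them, through a link that the analyst cannot specify. Given $X=(x_1,\ldots,x_p)^T$ and a response $Y$, the target of model-free variable selection is the smallest set $\mathcal A$ such that
$$Y\perp\!\!\!\perp X_{\mathcal A^c}\mid X_{\mathcal A}.$$
Zhong et al. (2012) and Jiang and Liu (2014) built stepwise procedures on sliced inverse regression (SIR; Li, 1991). Yu, Dong and Zhu (2014) introduced trace pursuit, which scores a working set by the trace of a kernel matrix. It also accommodates sliced average variance estimation (SAVE; Cook and Weisberg, 1991) and directional regression (DR; Li and Wang, 2007). They proved screening consistency of forward trace pursuit (FTP) for SIR, and found DR the most versatile choice in simulations.

The SAVE and DR traces have a feature that forward regression lacks. Even for independent predictors, they are sums over *pairs* of selected variables. An active predictor in the working set therefore lends signal to the candidates that interact with it. At the same time, every member of the working set lends noise to all candidates. We ask which effect wins, and at what sample size.

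For SIR, order $s\log p$ observations suffice to find $s$ equally strong predictors (Neykov et al., 2016). For second-moment methods, the order $s^2\log p$ is familiar from diagonal thresholding in sparse principal components (Amini and Wainwright, 2009) and from sparse phase retrieval (Cai et al., 2016). The closest algorithmic work grows a support from a seed. Wu and Rebeschini (2021) start from one large coordinate, while Holtzman et al. (2020) and Ding et al. (2024) search over small seed sets. These results do not identify sharp constants. Constants are known for marginal ranking (Donoho and Jin, 2004; Genovese et al., 2012), and there are precise analyses of forward methods in linear models (Fletcher and Rangan, 2012; Su, 2018). We know of no exact threshold for a second-order forward method.

We show that either effect can win, and that a small graph determined by the link decides which.

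1. If the graph is connected, FTP has an all-or-nothing transition, which we call ignition. For one symmetric index it occurs at $4s^2(\sqrt{\log p}-\sqrt{\log s})^2/\tau$, where $\tau$ is the trace of the SAVE kernel. Marginal ranking needs the same expression with a plus sign.
2. For symmetric links this threshold is optimal among forward rules using the same slices, including rules that know the link.
3. If the graph is disconnected, the threshold has order $s^{5/2}\sqrt{\log p}$. FTP can then be polynomially worse than marginal ranking.
4. Restarting with an empty working set restores the ignition threshold.

Our positive results use the oracle path of Tropp and Gilbert (2007), which is the algorithm run on the active predictors alone. The negative results must control polynomially many adaptive steps through noise. For this we combine exchangeability with a small dilation of the candidate column.

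Section 2 sets up the model and its graph. Sections 3 and 4 treat connected and disconnected graphs, and Section 5 gives the restarted algorithm. Section 6 discusses the scope of the results. The proofs are in the Appendix.

## 2. Principle of ignition

### 2.1. Some preliminaries

Fix slices $J_1,\ldots,J_H$ with $H\ge2$ and $p_h=P(Y\in J_h)>0$. For a set $\mathcal F$, let $Z_{\mathcal F}$ be the standardized version of $X_{\mathcal F}$. Put $U_h=E(Z_{\mathcal F}\mid Y\in J_h)$, $V_h=E(Z_{\mathcal F}Z_{\mathcal F}^T\mid Y\in J_h)$ and $M=\sum_hp_hU_hU_h^T$. The trace of the SAVE kernel and half the trace of the DR kernel are
$$f^{\rm SAVE}(\mathcal F)=\sum_hp_h\|V_h-U_hU_h^T-I\|_{\rm F}^2,$$
$$f^{\rm DR}(\mathcal F)=\sum_hp_h\|V_h-I\|_{\rm F}^2+\|M\|_{\rm F}^2+(\operatorname{tr}M)^2 .$$
We write $f$ for either one, and all results hold for both.

Let $\hat f$ be the sample version from $n$ i.i.d. observations, standardized by the sample mean and the sample covariance with divisor $n$. Define
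$$T_{j|\mathcal F}=n\{\hat f(\mathcal F\cup j)-\hat f(\mathcal F)\}.$$
FTP starts from the empty set and repeatedly adds the maximizer of $T_{j|\mathcal F}$, breaking ties at random. Its working set after $k$ steps is $\mathcal S^{(k)}$. We assume the following throughout.

**(C1)** $X\sim N(0,I_p)$. The set $\mathcal A$ is a union of disjoint groups $\mathcal A_1,\ldots,\mathcal A_q$ of size $s$. With $z_a=s^{-1/2}\sum_{j\in\mathcal A_a}\pm x_j$ and $z=(z_1,\ldots,z_q)^T$, we have $Y\perp\!\!\!\perp X\mid z$. The number $q$ and the law of $(z,Y)$ are fixed.

**(C2)** $p\to\infty$ and $\log s/\log p\to\vartheta\in(0,1)$.

The reduction $z$ need not be minimal. Thus (C1) covers indices with overlapping supports and unequal coefficients, provided they are linear combinations of the $z_a$.

### 2.2. The interaction graph

Let $m_{ha}=E(z_a\mid Y\in J_h)$, $v_{hab}=E(z_az_b\mid Y\in J_h)-\delta_{ab}$ and $\lambda_{ab}=\sum_hp_hm_{ha}m_{hb}$. Define $\tau_{ab}\ge0$ and $\alpha_a\ge0$ by
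$$\text{SAVE:}\quad \tau_{ab}=\sum_hp_h(v_{hab}-m_{ha}m_{hb})^2,\qquad \alpha_a^2=\tau_{aa}-\lambda_{aa}^2;$$
$$\text{DR:}\quad \tau_{ab}=\sum_hp_hv_{hab}^2+\lambda_{ab}^2+\lambda_{aa}\lambda_{bb},\qquad \alpha_a^2=\tau_{aa}-2\lambda_{aa}^2 .$$
The part of $X$ orthogonal to the indices is independent of $(z,Y)$. Hence, with $k_a=|\mathcal F\cap\mathcal A_a|$,
$$f(\mathcal F)=s^{-2}\sum_{a,b}\tau_{ab}k_ak_b. \tag{2.1}$$

Call groups $a$ and $b$ *neighbours* if $\tau_{ab}>0$, allowing $a=b$. A *cluster* is the union of the groups in one connected component of this graph. Its *strength* is the largest $\tau_{aa}$ among its groups. Our last standing assumption is the following.

**(C3)** Every cluster has positive strength.

By (2.1), this says exactly that every proper subset of $\mathcal A$ has a positive population increment.

The largest marginal statistic in group $a$ will turn out to be asymptotic to
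$$\psi_a(n)=\tau_{aa}\frac{n}{s^2}+4\alpha_a\frac{\sqrt{n\log s}}{s}+4\log s .$$
The largest inactive one is asymptotic to $4\log p$. Let $n_a$ solve $\psi_a(n_a)=4\log p$, with $n_a=\infty$ if $\tau_{aa}=0$. The *ignition threshold* is
$$n^*=\max_{\text{clusters }\mathcal C}\ \min_{a:\,\mathcal A_a\subset\mathcal C}n_a\ \asymp\ s^2\log p .$$
We call the link *symmetric* if all $m_{ha}$ vanish. In that case
$$n_a=4s^2\big(\sqrt{\log p}-\sqrt{\log s}\big)^2/\tau_{aa}. \tag{2.2}$$

We say that an event *has threshold* $N$ if its probability tends to one when $n/N\to r\in(1,\infty]$, and to zero when $n/N\to r\in(0,1)$. Throughout, $K$ is any sequence of path lengths such that, for some $\varepsilon>0$,
$$K=o(s^2/\log p),\qquad K\le p^{1-\varepsilon}/s. \tag{2.3}$$
The second restriction is natural, since blind guessing meets an active predictor after about $p/s$ draws.

## 3. The threshold for connected models

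**Theorem 3.1.** *Suppose there is one cluster and $n/n^*\to r$.*

1. *If $1<r\le\infty$, then $P(\mathcal S^{(qs)}=\mathcal A)\to1$.*
2. *If $0<r<1$, then $P(\mathcal S^{(K)}\cap\mathcal A=\varnothing)\to1$.*

Just above $n^*$, every active predictor precedes every inactive one. Just below it, none is found. For $\vartheta<1/3$, this failure persists over any $o(n/\log^2p)$ steps.

The threshold is set by the group that is *easiest* to see marginally, and the other groups may have no marginal signal at all. The theorem also applies to the linear model $Y=z_1+\epsilon$. There DR-based FTP needs order $s^2\log p$ observations, so it does not inherit the rate $s\log p$ of SIR.

**Proposition 3.1.** *Let $q=1$.*

1. *For a symmetric link, the event that the $s$ largest $T_{j|\varnothing}$ are those with $j\in\mathcal A$ has threshold $4s^2(\sqrt{\log p}+\sqrt{\log s})^2/\tau_{11}$.*
2. *Fix $k$, and start FTP from a given set of $k$ active predictors. The event that its next $s-k$ steps complete $\mathcal A$ has threshold $n^*/(2k+1)$.*

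At $\vartheta=1/4$, marginal ranking needs nine times as many observations as FTP. One known active predictor divides the requirement of FTP by three.

A *forward rule* is any procedure that repeatedly adds the candidate with the largest score, breaking ties at random. The score may be any function of the candidate column, the columns already selected and the slice labels. It may depend on $s$ and on the link, but it is the same function for all candidates.

**Theorem 3.2.** *Suppose there is one cluster, the link is symmetric, and $n/n^*\to r\in(0,1)$. Let $0<\delta<(1-r)(1-\sqrt\vartheta)$. For every forward rule, the probability of selecting an active predictor in the first $p^\delta$ steps tends to zero.*

Thus the exact recovery threshold of FTP cannot be improved by knowing the link or by changing the score.

## 4. The threshold for disconnected models

Suppose there are $m\ge2$ clusters, with strengths $\kappa_1\ge\cdots\ge\kappa_m$, containing $q_1,\ldots,q_m$ groups. Assume that clusters of equal strength have equal size. Put
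$$n^{**}=4\sqrt{H-1}\;s^{5/2}\big(\sqrt{\log p}-\sqrt{\log s}\big)\max_{2\le i\le m}\frac{\sqrt{q_1+\cdots+q_{i-1}}}{\kappa_i}.$$

**Theorem 4.1.**

1. *The event $\mathcal S^{(qs)}=\mathcal A$ has threshold $n^{**}$.*
2. *Suppose $s^2\log p=o(n)$ and $n=o(n^{**})$. With probability tending to one, FTP begins by selecting one entire cluster, and $\mathcal S^{(K)}$ contains no predictor from any other cluster.*

The completed cluster gives no signal to the remaining ones, but it adds fluctuations of order $\sqrt s$ to every statistic. If all $\tau_{aa}$ are positive, marginal ranking recovers $\mathcal A$ throughout the range of part 2.

For example, take interval slices whose top cut point is positive, and compare
$$Y=2z_1z_2\qquad\text{and}\qquad Y=z_1^2-z_2^2 .$$
The two links differ by a rotation of $z$. In both, the probability of the top slice given $z_a$ is a nonconstant monotone function of $z_a^2$, so $\tau_{11},\tau_{22}>0$. In both, the minimum signal in the condition of Yu et al. (2014) has order $s^{-2}$. The first link has $\tau_{12}>0$ and needs order $s^2\log p$ observations. The second has $\tau_{12}=0$ and needs order $s^{5/2}\sqrt{\log p}$. Model II of Yu et al. (2014), with each active variable replaced by an index, is also disconnected.

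## 5. The restarted trace pursuit algorithm

Masking can be avoided by setting each completed cluster aside. Begin with $\widehat{\mathcal A}=\varnothing$.

(a) *Ignition.* Run $\lceil\log p\rceil$ steps of FTP from $\mathcal F=\varnothing$, using only predictors outside $\widehat{\mathcal A}$.

(b) *Growth.* Continue while $\max_jT_{j|\mathcal F}>|\mathcal F|(\log p)^{1/3}$. If this adds nothing, stop and return $\widehat{\mathcal A}$.

(c) *Restart.* Add to $\widehat{\mathcal A}$ all $j\in\mathcal F$ with $T_{j|\mathcal F\setminus j}>|\mathcal F|(\log p)^{2/3}$, and return to (a).

The algorithm uses no knowledge of $s$, $q$, the groups or the link.

**Theorem 5.1.** *For any number of clusters, if $n/n^*\to r\in(1,\infty]$, then $P(\widehat{\mathcal A}=\mathcal A)\to1$.*

## 6. Discussions

Second-order trace pursuit is governed by the pattern of interactions as well as by signal strength. Within a cluster, the hardest steps are the first few. Between clusters, earlier successes make later ones harder.

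The constants rely on independent normal predictors and finitely many coefficient patterns. The failure statements cover the path lengths in (2.3), and say nothing about longer paths that an information criterion might select. Theorem 3.2 concerns forward rules only. By Proposition 3.1, a search over all seed sets of fixed size produces a correct path at a smaller constant, at the price of a higher power of $p$ in computation. All results are asymptotic, and we have not assessed their accuracy at moderate $p$.

## 7. Appendix: Proofs

### 7.1. Notation and lemmas

Write $L=\log p$, $\ell=\log s$ and $\mu=\sqrt n/s$. Positive constants $c,C$ may change from line to line. Every result above has $\mu^2\ge cL$. Unless a probability is given, statements hold with probability tending to one. We may take all signs in (C1) to be positive. Let $B=(\beta_1,\ldots,\beta_q)$, where $z_a=\beta_a^TX$.

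**The sample trace.** Let $\mathbf X$ be the data matrix, with columns $\mathbf x_j$, and let $\mathbf z_a=\mathbf X\beta_a$. Let $R$ be the centering projection on $\mathbb R^n$ and $\mathbf 1_h$ the indicator vector of slice $h$. Put
$$\Lambda_h=\hat p_h^{-1/2}\{\operatorname{diag}(\mathbf 1_h)-\hat p_hI\},\qquad w_h=(n\hat p_h)^{-1/2}R\mathbf 1_h .$$
Define a finite family of matrices $C_\nu$, $\nu\ge1$, as follows.

- For SAVE, take $R\Lambda_hR-\hat p_h^{-1/2}w_hw_h^T$ for $h\le H$.
- For DR, take $R\Lambda_hR$ for $h\le H$, followed by $\sum_hw_hw_h^T$ and all $w_hw_{h'}^T$.

The family is closed under transposition, and its members have bounded norm. With $\Lambda_\nu=0$ for $\nu>H$, each $C_\nu-\Lambda_\nu$ has bounded rank. Also $\operatorname{tr}\Lambda_\nu=0$ and $n^{-1}\operatorname{tr}(\Lambda_\nu\Lambda_{\nu'})\to\Gamma_{\nu\nu'}$. Here $\Gamma$ projects onto the space $\mathcal N$ of vectors supported on the first $H$ coordinates and orthogonal to $(\sqrt{p_h})_h$. This space has dimension $H-1$.

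Let $P_{\mathcal F}$ project onto the column space of $R\mathbf X_{\mathcal F}$. The definitions give $\hat f(\mathcal F)=\sum_\nu\|P_{\mathcal F}C_\nu P_{\mathcal F}\|_{\rm F}^2$. Put
$$R_{\mathcal F}=R-P_{\mathcal F},\qquad W_{\mathcal F}=\sum_\nu R_{\mathcal F}C_\nu^TP_{\mathcal F}C_\nu R_{\mathcal F}.$$
Adding a column $x$ enlarges the projection by the direction $R_{\mathcal F}x$. Its statistic is therefore $T(x|\mathcal F)=T^{\rm d}(x)+T^{\rm c}(x)$, with diagonal and cross parts
$$T^{\rm d}(x)=n\sum_\nu\Big(\frac{x^TR_{\mathcal F}C_\nu R_{\mathcal F}x}{x^TR_{\mathcal F}x}\Big)^2,\qquad T^{\rm c}(x)=2n\,\frac{x^TW_{\mathcal F}x}{x^TR_{\mathcal F}x}. \tag{7.1}$$
The matrix $W_{\mathcal F}$ has bounded norm and rank $O(|\mathcal F|)$. Moreover, $\operatorname{tr}(R_{\mathcal F}C_\nu)=O(|\mathcal F|+1)$.

The first lemma is standard; compare Laurent and Massart (2000).

**Lemma 1.** *Let $\mathbf g$ be standard normal and $A$ symmetric. Put $Q=\mathbf g^TA\mathbf g-\operatorname{tr}A+b^T\mathbf g$ and $v^2=\|A\|_{\rm F}^2+\|b\|^2/2$. Then*
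$$P(Q>2v\sqrt t+2\|A\|t)\le e^{-t}.$$
*If $t\to\infty$ and $\|A\|\sqrt t=o(v)$, then $P(Q>2v\sqrt t)=e^{-t+o(t)}$.*

*Proof.* Diagonalize $A$. For $0\le2u\|A\|<1$, we have $\log Ee^{uQ}\le u^2v^2/(1-2u\|A\|)$, and Chernoff's bound gives the first claim. As $u\|A\|\to0$, we have $\log Ee^{uQ}=u^2v^2\{1+o(1)\}$, and the Gärtner–Ellis theorem gives the second. ∎

In particular, let $\mathbf g$ be independent of $(Y,\mathbf X_{\mathcal F})$, with $|\mathcal F|\le qs$. By (7.1), with conditional probability $1-O(p^{-3})$,
$$T(\mathbf g|\mathcal F)\le C(|\mathcal F|+L). \tag{7.2}$$

**Signal and noise.** The population version of $\mathbf X^TC_\nu\mathbf X/n$ is $B\Theta_\nu B^T$ for a fixed $q\times q$ matrix $\Theta_\nu$. Put $\theta_{ab}=(\Theta_{\nu,ab})_\nu$. The definitions in Section 2.2 say that $\|\theta_{ab}\|^2=\tau_{ab}$ and $\|\Gamma\theta_{aa}\|=\alpha_a$. Write
$$N_\nu=n^{-1/2}\mathbf X^TC_\nu\mathbf X=\sqrt nB\Theta_\nu B^T+\Xi_\nu,\qquad \Xi_0=\sqrt n(\hat\Sigma-I).$$
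Collect the $(i,j)$ entries over $\nu\ge1$ into vectors $N_{ij}$ and $\xi_{ij}$. Stack these over $i\in\mathcal F$ to get $N_{\mathcal Fj}$ and $\xi_{\mathcal Fj}$. If $a(i)$ denotes the group of $i$, then
$$N_{ij}=\mu\theta_{a(i)a(j)}+\xi_{ij},$$
where $\theta$ and $\tau$ are read as zero when either index is inactive.

For fixed unit vectors $u,v$, the quantity $u^T\mathbf X^TC_\nu\mathbf Xv/n$ is a smooth function of finitely many means of sub-exponential variables. The same holds for $u^T\hat\Sigma v$. Bernstein's inequality gives $P(|u^T\Xi_\nu v|>C\sqrt t)\le Ce^{-t}$ for $1\le t\le cn$. Nets and union bounds then give, for all $\nu\ge0$:

- **(E1)** $|u^T\Xi_\nu v|\le C\sqrt L$ for all $u,v\in\{e_1,\ldots,e_p,\beta_1,\ldots,\beta_q\}$.
- **(E2)** For every $j$, the submatrix of $\Xi_\nu$ on $\mathcal A\cup j$ has norm at most $C\sqrt s$.
- **(E3)** All principal submatrices of $\Xi_\nu$ of size at most $2K$ have norm $o(\sqrt n)$.

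To decouple the active columns, take new independent standard normal vectors $\mathbf z_a'$. Set $\mathbf g_j=\mathbf x_j-s^{-1/2}(\mathbf z_a-\mathbf z_a')$ for $j\in\mathcal A_a$, and $\mathbf g_j=\mathbf x_j$ for inactive $j$. The $\mathbf g_j$ are i.i.d. standard normal and independent of $(\mathbf z,Y)$. Treating the $\mathbf z'_a$ as extra inactive columns in (E1) gives, uniformly,
$$\xi_{ij}=n^{-1/2}(\mathbf g_i^TC_\nu\mathbf g_j)_\nu+O(\sqrt{L/s}). \tag{7.3}$$

**Lemma 2.** *Fix integers $k\ge0$ and $k_0\ge1$.*

1. *Let $\mathcal F\subset\mathcal A$ be a given set of size $k$, and put $\zeta_j=(\xi_{jj},\sqrt2\,\xi_{\mathcal Fj})$. For $j\in\mathcal A_a\setminus\mathcal F$, all $\zeta_j$ lie within $o(\sqrt L)$ of the ball of radius $2\sqrt\ell$ in $\mathcal N^{k+1}$. For each fixed unit vector $w\in\mathcal N^{k+1}$, at least $k_0$ of them lie within $o(\sqrt L)$ of $2\sqrt\ell\,w$. The same holds for the inactive $j$ with $L$ in place of $\ell$, and then $\mathcal F$ may depend on $(\mathbf X_{\mathcal A},Y)$.*

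2. *Let $\mathcal F_0$ be a union of clusters. Put $\omega_j=2\|\xi_{\mathcal F_0j}\|^2$ and $\sigma=4\sqrt{(H-1)|\mathcal F_0|}$. There is a random $\bar\omega$ such that $|\omega_j-\bar\omega|\le C\sqrt{sL}$ for all $j\notin\mathcal F_0$. In each group outside $\mathcal F_0$, the $k_0$ largest $\omega_j$ equal $\bar\omega+\sigma\sqrt\ell\,\{1+o(1)\}$. The largest inactive $\omega_j$ equals $\bar\omega+\sigma\sqrt L\,\{1+o(1)\}$.*

*Proof.* By Lemma 1, uniformly over active $i,i'$,
$$\mathbf g_i^TC_\nu C_{\nu'}^T\mathbf g_{i'}/n=\Gamma_{\nu\nu'}\delta_{ii'}+o(1).$$
Condition on $Y$ and on $\mathbf g_i$ for $i\in\mathcal F$. In the inactive case, condition on all the active data as well. Fix a vector $w$. By (7.3), up to $o(1)$, the variables $w^T\zeta_j$ are i.i.d. forms of the type in Lemma 1. They have $\|A\|=O(n^{-1/2})$, and $v$ tends to the length of the projection of $w$ on $\mathcal N^{k+1}$.

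The upper bound of Lemma 1, applied over arbitrarily fine finite nets of directions, gives the containment. The lower bound shows that, for a unit vector $w\in\mathcal N^{k+1}$, a diverging number of $w^T\zeta_j$ exceed any fixed fraction of the stated radius. Together with the containment, this proves part 1.

For later use, define $d(x)=n^{-1/2}(x^TC_\nu x)_\nu$. The same two bounds and monotonicity in $y$ give
$$\log P\{\|d(\mathbf g)\|^2>y\mid Y\}=-\max(y,0)/4+o(L),\quad\text{uniformly for }y\le CL. \tag{7.4}$$

For part 2, assume $\mathcal F_0\ne\varnothing$ and put
$$S=n^{-1}\sum_\nu C_\nu^T\mathbf X_{\mathcal F_0}\mathbf X_{\mathcal F_0}^TC_\nu .$$
There is no signal between $\mathcal F_0$ and its complement. By (E2), replacing $\mathbf x_j$ by $\mathbf g_j$ therefore changes $\xi_{\mathcal F_0j}$ by $O(1)$ in norm. Hence $\omega_j=2\mathbf g_j^TS\mathbf g_j+O(\sqrt s)$. The $\mathbf g_j$ with $j\notin\mathcal F_0$ are independent of $S$, and $\|S\|\le C$.

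Let $\mathbf G$ have columns $\mathbf g_i$, $i\in\mathcal F_0$. Replacing $C_\nu$ by $\Lambda_\nu$ and $\mathbf X_{\mathcal F_0}$ by $\mathbf G$ changes $S$ by a matrix of bounded rank and norm. Also $\mathbf G^T\Lambda_\nu\Lambda_{\nu'}\mathbf G/n=\Gamma_{\nu\nu'}I+o(1)$ in operator norm. It follows that $\|S\|_{\rm F}^2\sim(H-1)|\mathcal F_0|$. Lemma 1 now proves part 2 with $\bar\omega=2\operatorname{tr}S$. ∎

**Lemma 3.** *Let $\mathcal F\subset\mathcal A$ be the disjoint union of $\mathcal F_0$ and $\mathcal F'$, where $\mathcal F_0$ is a possibly empty union of clusters and $|\mathcal F'|=k$. Uniformly over such sets and all $j\notin\mathcal F$,*
$$T_{j|\mathcal F}=\{1+o(1)\}\Big[\{\|N_{jj}\|+O(1)\}^2+2\{\|N_{\mathcal F'j}\|+O(\sqrt k)\}^2\Big]+\omega_j+O\big(\sqrt{|\mathcal F_0|}+k\big).$$

*Proof.* Put $\eta=\sqrt{s/n}$, so that $\eta\sqrt s=1/\mu$. Let $\gamma=\hat\Sigma_{\mathcal F}^{-1}\hat\Sigma_{\mathcal Fj}$, padded with zeros, and let $u=e_j-\gamma$. Then $R_{\mathcal F}\mathbf x_j=R\mathbf Xu$. By (7.1) and (E2),
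$$T_{j|\mathcal F}=\{1+O(\eta)\}\sum_\nu\big\{(u^TN_\nu u)^2+2\|(N_\nu u)_{\mathcal F}\|^2\big\}.$$
Moreover $\|\gamma\|=O(\eta)$, and $\sqrt n\,\gamma_{\mathcal F}=(\Xi_0)_{\mathcal Fj}+O(1)$ in norm.

Let $\rho=\sqrt nB^T\gamma$. Use (E1) on $\mathcal F_0$, and (E2) with $\|B_{\mathcal F'}\|\le\sqrt{k/s}$ on $\mathcal F'$. This gives $\|\rho\|\le C\sqrt{L+k}\le C\sqrt s$. On the coordinates $\mathcal A\cup j$, we have $N_\nu\gamma=B\Theta_\nu\rho+O(1)$, and similarly for $N_\nu^T$. Consequently
$$u^TN_\nu u=(N_\nu)_{jj}+O(1),\qquad\|(N_\nu\gamma)_{\mathcal F'}\|=O(\sqrt k).$$

If $\mathcal F_0\neq\varnothing$, then $(N_\nu)_{\mathcal F_0j}=(\Xi_\nu)_{\mathcal F_0j}$ has norm $O(\sqrt s)$, and its product with $B_{\mathcal F_0}^T$ is $O(\sqrt L)$. Expanding the square gives
$$\|(N_\nu u)_{\mathcal F_0}\|^2=\|(\Xi_\nu)_{\mathcal F_0j}\|^2+O(\sqrt s+L+k).$$
Both $L$ and $\eta s$ are $O(\sqrt s)$, which completes the proof. ∎

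Taking $\mathcal F_0=\varnothing$ gives
$$\|N_{\mathcal Fj}\|^2-C|\mathcal F|\le T_{j|\mathcal F}\le C\big(\|N_{jj}\|^2+\|N_{\mathcal Fj}\|^2+|\mathcal F|+1\big). \tag{7.5}$$
For bounded $|\mathcal F|$ it gives
$$T_{j|\mathcal F}=\{1+o(1)\}\big(\|N_{jj}\|^2+2\|N_{\mathcal Fj}\|^2\big)+o(L). \tag{7.6}$$

**Lemma 4.** *Simultaneously for every cluster $\mathcal C$ and every nonempty proper subset $\mathcal F'$ of it,*
$$\max_{j\in\mathcal C\setminus\mathcal F'}\|N_{\mathcal F'j}\|^2\ge c\mu^2|\mathcal F'|.$$

*Proof.* Let $k=|\mathcal F'|$, and first suppose $k\le s/2$. Choose a group containing at least $k/q$ members of $\mathcal F'$, and let $b$ be a neighbour of it. For each $j\in\mathcal A_b\setminus\mathcal F'$, the signal in $N_{\mathcal F'j}$ has norm at least $c\mu\sqrt k$. There are at least $s/2$ such $j$, and (E2) gives $\sum_{j\in\mathcal A}\|\xi_{\mathcal F'j}\|^2\le Cks$. One of them therefore has noise $O(\sqrt k)$.

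Now suppose $k>s/2$. Call a group heavy if it contains at least $s/(2q)$ members of $\mathcal F'$. Some heavy group has a neighbour that is not contained in $\mathcal F'$, since otherwise connectedness would force $\mathcal F'=\mathcal C$. Any unselected $j$ in this neighbour has signal at least $c\mu\sqrt k$, and noise $O(\sqrt s)=O(\sqrt k)$.

In both cases the claim follows because $\mu\to\infty$. ∎

The next lemma is the main step for the negative results.

**Lemma 5.** *Suppose that either*

*(i) $\mathcal F_0=\varnothing$ and $n/\min_an_a\to r\in(0,1)$, or*

*(ii) $\mathcal F_0$ is a cluster and $\mu^2=o(\sqrt{sL})$.*

*Then FTP started from $\mathcal F_0$ adds no active predictor while its working set has fewer than $K$ elements.*

*Proof. Step 1: reduction.* Run FTP from $\mathcal F_0$ with only the inactive predictors as candidates. Let $\mathcal F^{(k)}$ be its working set of size $k$, and let $t_k$ be the winning statistic at that set. The true path follows this reduced path until some active $j\notin\mathcal F_0$ has $T(\mathbf x_j|\mathcal F^{(k)})\ge t_k$.

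Let $\mathcal G$ be generated by $Y$, $\mathbf z$, $\mathbf X_{\mathcal F_0}$ and the inactive columns. We work on the $\mathcal G$-measurable event that the $\hat p_h$ are close to $p_h$ and that (E1) and (E3) hold for these variables. It suffices to show that, on this event, each active $j\notin\mathcal F_0$ interrupts the reduced path with probability $o(1/s)$.

Let $j\in\mathcal A_a$. Then $\mathbf x_j$ is a multiple of $\mathbf g+\mathbf v$, where $\mathbf v=\mathbf z_a/\sqrt{s-1}$ and $\mathbf g$ is standard normal and independent of $\mathcal G$. The statistic is scale invariant, so we study $\mathbf g+\mathbf v$. Define
$$\mathcal R_m=\{x:\ T(x|\mathcal F^{(k)})>t_k\text{ for some }k<m\}.$$
If $\mathbf g\in\mathcal R_m$ were offered as an extra inactive column, it would be selected within $m$ steps. By exchangeability,
$$P(\mathbf g\in\mathcal R_m)\le m/(p-qs+1)\le2m/p. \tag{7.7}$$

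Write $\mathcal F=\mathcal F^{(k)}$. There is no signal between $\mathcal F$ and group $a$. Thus (E1) and (E3) give
$$\|P_{\mathcal F}\mathbf z_a\|^2+\sum_\nu\|P_{\mathcal F}C_\nu\mathbf z_a\|^2\le CkL,\qquad \mathbf v^TW_{\mathcal F}\mathbf v\le CkL/s,\qquad\|R\mathbf v\|^2\le Cn/s. \tag{7.8}$$
The estimates involving $\mathbf g$ below follow from Lemma 1. Unless stated otherwise, each fails with conditional probability $O(p^{-3})$, so the failures may be summed over $k$.

Adding $\mathbf v$ multiplies the denominator in (7.1) by $1+O(1/s)$. With (7.8), this gives
$$T^{\rm c}(\mathbf g+\mathbf v)=T^{\rm c}(\mathbf g)+O\big(kL/s+L\sqrt{k/s}\big). \tag{7.9}$$
Fix $\delta\in(0,\vartheta/2)$, to be chosen in Step 3.

*Step 2: the steps $k\ge p^\delta$.* Divide these steps into $O(L)$ blocks $m/2\le k<m$, with $m\le2K$. In both cases (i) and (ii), we have $\mu^2=o(\sqrt{kL})$.

We first bound the cross part from below. The diagonal entries of $\Lambda_1$ are bounded away from zero, so $\|C_1P_{\mathcal F}\|_{\rm F}\ge c\sqrt k-C$. By (E3), $\|P_{\mathcal F}C_1P_{\mathcal F}\|_{\rm F}\le C+o(\sqrt k)$. Hence
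$$\operatorname{tr}W_{\mathcal F}\ge\|C_1P_{\mathcal F}\|_{\rm F}^2-\|P_{\mathcal F}C_1P_{\mathcal F}\|_{\rm F}^2\ge ck,$$
and so $T^{\rm c}(\mathbf g)\ge ck$.

Let $\Pi$ project onto the sum of the ranges of $P_{\mathcal F^{(m)}}$ and of all $C_\nu^TP_{\mathcal F^{(m)}}$. It is $\mathcal G$-measurable and has rank $O(m)$. Its range contains that of $W_{\mathcal F^{(k)}}$ for every $k$ in the block. For a small constant $\varepsilon_0>0$, define the dilation
$$\tilde{\mathbf g}=\mathbf g+\eta\Pi\mathbf g,\qquad\eta=\varepsilon_0\sqrt{L/m}.$$
It multiplies the numerator of $T^{\rm c}$ by $(1+\eta)^2$. It multiplies the denominator by $1+O(\eta m/n)=1+o(\eta)$. Therefore
$$T^{\rm c}(\tilde{\mathbf g})\ge T^{\rm c}(\mathbf g)+c\varepsilon_0\sqrt{kL}. \tag{7.10}$$

Next let $x$ be $\mathbf g+\mathbf v$ or $\tilde{\mathbf g}$, and let $A$ be $R_{\mathcal F}$ or $R_{\mathcal F}C_\nu R_{\mathcal F}$. Since $\sqrt{nL}=O(n/s)$, we have $x^TAx=\operatorname{tr}A+O(n/s)$. Both values of $T^{\rm d}(x)^{1/2}$ thus lie within $O(\mu)$ of one number of size $O(k/\sqrt n)$. The two values of $T^{\rm d}$ therefore differ by $O(k/s+\mu^2)=o(\sqrt{kL})$.

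The error in (7.9) is also $o(\sqrt{kL})$, by (2.3). Hence (7.10) shows that
$$T(\tilde{\mathbf g}|\mathcal F^{(k)})>T(\mathbf g+\mathbf v|\mathcal F^{(k)})$$
throughout the block. An interruption in this block forces $\tilde{\mathbf g}\in\mathcal R_m$.

For fixed $b>1$, the conditional density of $\tilde{\mathbf g}$ relative to $\mathbf g$ has $b$th moment at most $\exp(C_b\eta^2m)$. Hölder's inequality and (7.7) give
$$P(\tilde{\mathbf g}\in\mathcal R_m)\le p^{C_b\varepsilon_0^2}\,(4p^{-\varepsilon}/s)^{1-1/b}.$$
Choose $b$ large and then $\varepsilon_0$ small. The bound becomes $p^{-c}/s$, and its sum over blocks is $o(1/s)$. This proves case (ii), where $k\ge s$ always holds.

*Step 3: the steps $k<p^\delta$ in case (i).* Here $\mu^2\asymp L$ and $k\le\sqrt s$. The matrix $R_{\mathcal F}C_\nu R_{\mathcal F}-C_\nu$ has rank $O(k)$. By (7.8), we also have $\mathbf v^TR_{\mathcal F}C_\nu R_{\mathcal F}\mathbf v=(n/s)\{\Theta_{\nu,aa}+o(1)\}$. Together with (7.9), these facts give
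$$T(\mathbf g|\mathcal F)=\|d(\mathbf g)\|^2+2\mathbf g^TW_{\mathcal F}\mathbf g+o(L),$$
$$T(\mathbf g+\mathbf v|\mathcal F)=\|d(\mathbf g)+\mu\theta_{aa}\|^2+2\mathbf g^TW_{\mathcal F}\mathbf g+o(L).$$

Fix $\varepsilon_1>0$. By Lemma 1, $\theta_{aa}^Td(\mathbf g)\le2(\alpha_a+\varepsilon_1)\sqrt\ell$ outside one event of probability $o(1/s)$, which does not depend on $k$. Since $r<1$, we have $\psi_a(n)\le(4-c)L$. For small $\varepsilon_1$, it follows that
$$T(\mathbf g+\mathbf v|\mathcal F)\le T(\mathbf g|\mathcal F)+\Delta,\qquad\Delta=4(L-\ell-c_1L),$$
where $c_1>0$ does not depend on $\delta$.

Resample the component of $\mathbf g$ in the range of $W_{\mathcal F}$. This produces a standard normal $\mathbf g'$ that is independent of $\mathbf g^TW_{\mathcal F}\mathbf g$ given $\mathcal G$. It satisfies $d(\mathbf g')-d(\mathbf g)=O\{(k+L)/\sqrt n\}=o(1)$. Condition on $\mathbf g^TW_{\mathcal F}\mathbf g$, discard the event $\|d(\mathbf g')\|^2>CL$, and apply (7.4) to $\mathbf g'$. We obtain
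$$P\{T(\mathbf g|\mathcal F)\ge t_k-\Delta\mid\mathcal G\}\le e^{\Delta/4+o(L)}P\{T(\mathbf g|\mathcal F)>t_k\mid\mathcal G\}+O(p^{-2}).$$
By (7.7), the expected sum of these bounds over $k<p^\delta$ is at most $p^{2\delta-c_1+o(1)}/s+O(p^{\delta-2})$. This is $o(1/s)$ when $\delta<c_1/2$. ∎

### 7.2. Proofs of the results in Section 3

*Proof of Theorem 3.1.* Part 2 is Lemma 5(i).

For part 1, consider the oracle path, which uses only active candidates. It is independent of the inactive columns. It suffices to show that no inactive predictor wins at any of its steps. Let $k$ be the size of its working set.

By Lemma 4 and (7.5), the best active statistic is at least $c\mu^2k-Ck$. By (7.2), all inactive statistics along the path are at most $C(k+L)$. Since $\mu^2\ge cL$, this settles every $k\ge k_0$ for a large constant $k_0$.

Now let $k<k_0$. Lemma 2 and (7.6) bound the inactive statistics by $4L+o(L)$. Since $r>1$, some group has $\psi_a(n)\ge(4+c)L$. Note that
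$$\max\{\|\mu\theta_{aa}+y\|^2:\ y\in\mathcal N,\ \|y\|\le2\sqrt\ell\}=\psi_a(n).$$
By Lemma 2, at least $k_0$ members of this group have $\|N_{jj}\|^2\sim\psi_a(n)$. One of them is still unselected, and (7.6) shows that it beats every inactive predictor. ∎

*Proof of Proposition 3.1.* For a symmetric link, $\theta_{11}\in\mathcal N$. By Lemma 2, all active $\|N_{jj}\|$ are at least $\mu\sqrt{\tau_{11}}-2\sqrt\ell-o(\sqrt L)$. One of them is at most $|\mu\sqrt{\tau_{11}}-2\sqrt\ell|+o(\sqrt L)$. The inactive maximum is $2\sqrt L+o(\sqrt L)$. Part 1 follows from (7.6).

For part 2, let $\mathcal F$ be the starting set. For active $j$, the signal in $(N_{jj},\sqrt2N_{\mathcal Fj})$ is
$$\mu(\theta_{11},\sqrt2\theta_{11},\ldots,\sqrt2\theta_{11}).$$
By Lemma 2, any fixed number of the largest active squared norms are asymptotic to $\psi_1\{(2k+1)n\}$. The inactive maximum is asymptotic to $4L$. Below the stated threshold, the first added predictor is therefore inactive. Above it, the preceding proof applies, since enlarging $\mathcal F$ cannot decrease $\|N_{\mathcal Fj}\|$. ∎

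*Proof of Theorem 3.2.* Run the rule on the inactive columns alone, and break ties by independent uniform priorities. As in (7.7), a new standard normal column interrupts this path within $p^\delta$ steps with probability at most $2p^{\delta-1}$.

Given the slice labels, an active column $\mathbf x_j$ with $j\in\mathcal A_a$ is independent of this path and has independent entries. An entry in slice $h$ has density
$$\phi_h(x)=P(Y\in J_h\mid x_j=x)/p_h\le1/p_h$$
relative to $N(0,1)$. In orthonormal Hermite polynomials $\mathsf H_i$, Mehler's formula gives $\phi_h=\sum_ic_is^{-i/2}\mathsf H_i$. The coefficients are fixed and square summable, with $c_0=1$, $c_1=m_{ha}=0$ and $c_2=v_{haa}/\sqrt2$. Since $\|\mathsf H_i\|_3\le2^{i/2}$,
$$E(\phi_h-1)^2=v_{haa}^2/(2s^2)+O(s^{-3}),\qquad E|\phi_h-1|^3=O(s^{-3}).$$
Fix $b>1$. By Taylor expansion, the likelihood ratio of the whole column has $b$th moment $\exp\{b(b-1)\mu^2\tau_{aa}/4+o(L)\}$.

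Take $b=1/(1-\sqrt\vartheta)$. By (2.2), $\mu^2\tau_{aa}/4\le r(1-\sqrt\vartheta)^2L+o(L)$. Hölder's inequality bounds the probability that $\mathbf x_j$ interrupts the path by $p^{e+o(1)}$, where
$$e=r\sqrt\vartheta(1-\sqrt\vartheta)-\sqrt\vartheta(1-\delta)<-\vartheta .$$
A union bound over $\mathcal A$ finishes the proof. ∎

### 7.3. Proof of the theorem in Section 4

Here $L=o(\mu^2)$. Let $\mathcal F=\mathcal F_0\cup\mathcal F'$ be as in Lemma 3, with $k=|\mathcal F'|$. Suppose that either $\mathcal F_0=\varnothing$ or $\mu^2\ge c\sqrt{sL}$. Lemma 3 and (E1) give, uniformly,
$$T_{j|\mathcal F}=\omega_j+\mu^2\Big\{\tau_{a(j)a(j)}+2\sum_{i\in\mathcal F'}\tau_{a(i)a(j)}\Big\}+o\{(k+1)\mu^2\}. \tag{7.11}$$

Suppose the oracle path has reached $\mathcal F_0$, and let $\kappa$ be the largest remaining strength. By Lemma 2, the best active and best inactive statistics are, up to $o(\mu^2)$,
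$$\bar\omega+\sigma\sqrt\ell+\kappa\mu^2\qquad\text{and}\qquad\bar\omega+\sigma\sqrt L. \tag{7.12}$$
The oracle path therefore enters a group $a$ with $\tau_{aa}=\kappa$. Let $\mathcal C$ be the cluster of this group. We claim that the path completes $\mathcal C$ before leaving it. Let $\mathcal F'$ be the part of $\mathcal C$ selected so far.

- For $k\ge k_0$, Lemmas 2–4 give a candidate in $\mathcal C$ with statistic at least $\bar\omega-C\mu^2+ck\mu^2$. By (7.11), every candidate outside $\mathcal C$, active or not, has at most $\bar\omega+C\mu^2+o(k\mu^2)$. A large constant $k_0$ settles this case.
- For $1\le k<k_0$, one of the $k_0$ members of group $a$ with the largest $\omega_j$ is unselected. Its statistic exceeds the first expression in (7.12) by at least $2\kappa\mu^2-o(\mu^2)$. The statistics outside $\mathcal C$ have changed by only $o(\mu^2)$.

In the setting of part 1, we have $\mu^2\ge c\sqrt{sL}$. The oracle path therefore completes the clusters one at a time, in order of strength. At the start of cluster $i$, we have $\sigma=4\sqrt{(H-1)(q_1+\cdots+q_{i-1})s}$, and the two expressions in (7.12) differ by
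$$\kappa_i\mu^2-\sigma(\sqrt L-\sqrt\ell).$$
If $n/n^{**}\to r>1$, all these differences exceed $c\mu^2$. No inactive predictor then wins at any step, and FTP follows the oracle path. If $r\in(0,1)$, one difference is below $-c\mu^2$. FTP then cannot follow the whole oracle path, so $\mathcal S^{(qs)}\ne\mathcal A$. This proves part 1.

In the setting of part 2, the argument with $\mathcal F_0=\varnothing$ shows that FTP first completes one cluster. Lemma 5(ii), applied to each of the finitely many clusters, gives the rest. ∎

### 7.4. Proof of the theorem in Section 5

We show that each run moves a nonempty union of clusters into $\widehat{\mathcal A}$, as long as any cluster remains. There are finitely many possible sets of remaining clusters. Thus (7.2) and Lemma 2 hold along all the corresponding oracle paths.

Each cluster has a group with $\psi_a(n)\ge(4+c)L$. The first $k_0$ steps of a run are therefore active, as in Theorem 3.1. Suppose next that $k=|\mathcal F|\ge k_0$ and no cluster is complete. Some cluster contains at least $k/q$ members of $\mathcal F$, so Lemma 4 and (7.5) give an active statistic of at least $ckL$. This beats the inactive statistics and the cutoff in (b).

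For $k\ge L$, all inactive statistics are below $kL^{1/3}$. Hence the run ends with $\mathcal F\subset\mathcal A$ and with at least one cluster complete. In particular, $s\le k\le qs$.

If $j$ belongs to a complete cluster, Lemma 4 and (7.5) give $T_{j|\mathcal F\setminus j}\ge ckL$, so step (c) retains it. If a cluster $\mathcal C$ is incomplete, the stopping rule and the same two results give $\mu^2|\mathcal F\cap\mathcal C|\le CkL^{1/3}$. For $j\in\mathcal F\cap\mathcal C$, (7.5) and (E2) then give
$$T_{j|\mathcal F\setminus j}\le C(\mu^2|\mathcal F\cap\mathcal C|+s)\le CkL^{1/3}.$$
Step (c) therefore retains exactly the complete clusters.

After at most $q$ runs, only inactive predictors remain. If $j$ is not chosen in step (a) of the next run, the working set coincides with the one obtained without column $j$. The latter is independent of $\mathbf x_j$. By (7.2) and a union bound, every candidate at the start of step (b) has a statistic of at most $CL$. Step (b) adds nothing, and the algorithm returns $\mathcal A$. ∎
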